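# A SHORT CONVERGENCE PROOF FOR A BREGMAN TYPE METHOD OF SOLVING OPERATOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the convergence theorem of Butnariu and Resmerita for inverse-monotone operators in reflexive Banach spaces from a single elementary inequality, in every instance in which that theorem is true. Its assertion that the iterates are bounded is false under the hypotheses of their 2005 manuscript, as an example in $\ell^2$ shows. Under those hypotheses, we prove all its conclusions for every bounded sequence of iterates. If the Bregman distance has bounded level sets in its second variable, we prove all its conclusions, boundedness included, without assuming total convexity. This level set condition is also necessary for the theorem to hold for all inverse-monotone operators.

Mathematics Subject Classification: 47J25, 47H05, 52A41.

Keywords: Bregman distance, relative projection, inverse-monotone operator, total convexity, level set.

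## 1 Introduction

Let $X$ be a real reflexive Banach space and let $f:X\to\mathbb R$ be a convex function with Fenchel conjugate $f^*$. The following requirement is in force throughout the paper.

**Assumption 1.** *The functions $f$ and $f^*$ are finite and Gâteaux differentiable everywhere, and $f'$ is uniformly continuous on bounded sets.*

The *Bregman distance* [3] associated with $f$ is
$$D(v,x)=f(v)-f(x)-\langle f'(x),v-x\rangle\ge 0.$$
One calls $f$ *totally convex on bounded sets* if
$$\nu(E,t):=\inf\{D(v,x):x\in E,\ \|v-x\|=t\}>0$$
for all nonempty bounded sets $E$ and all $t>0$.

Given a nonempty closed convex set $\Omega\subseteq X$ and an operator $A:X\to X^*$, consider the problem
$$Ax=0,\qquad x\in\Omega. \tag{1}$$
Butnariu and Resmerita [5] proposed to solve it by the iteration
$$y^0\in\Omega,\qquad y^{k+1}=P^f_\Omega\big(f'(y^k)-\alpha Ay^k\big), \tag{2}$$
where $\alpha>0$ and the *relative projection* $P_\Omega^f(\xi)$ is the minimizer of $f-\xi$ over $\Omega$. Put $Ty=f^{*\prime}(f'(y)-\alpha Ay)$. The operator $A$ is *inverse-monotone* on $\Omega$ relative to $f$, with constant $\alpha$ and *pole* $z\in\Omega$, if
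$$\langle Ay,Ty-z\rangle\ge0,\qquad\forall y\in\Omega. \tag{3}$$

The main convergence result of [5] is its Theorem 5.5. Under Assumption 1, total convexity on bounded sets and (3), it asserts that (1) is solvable and that every sequence (2) has the following properties. Here a weak accumulation point is the weak limit of a subsequence.

* **(C1)** The sequence is bounded and has weak accumulation points.
* **(C2)** $\|Ay^k\|\to0$.
* **(C3)** If $A$ is sequentially weak-to-weak\* continuous on $\Omega$, every weak accumulation point solves (1).
* **(C4)** If, in addition, (1) has only one solution, the sequence converges weakly to it.

The proof in [5] reaches (C2) in three stages. Total nonexpansivity of $T$ and of the Bregman projection gives $D(Ty^k,y^k)\to0$. The properties of the modulus $\nu$ then give $\|Ty^k-y^k\|\to0$. Finally, uniform continuity of $f'$ transfers this to $X^*$. Iterations of this kind are also studied in the theory of Bregman strongly nonexpansive operators, by Reich [14], by Martín-Márquez, Reich and Sabach [8], and by Pischke and Kohlenbach [12]. That theory likewise uses total convexity, or a related consistency condition, to pass from $D$ to the norm.

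Our aim is to show that the passage through the norm of $X$ is unnecessary. We evaluate the Bregman distances at a displaced point $Ty^k+h$ and take the supremum over small $h$. This bounds $\|Ay^k\|$ directly by the decrease of $D(z,y^k)$ and the oscillation of $f'$. The same inequality, with $h=0$, gives the solvability of (1) and handles the projection step. The displacement device is classical: it occurs in standard proofs of the Baillon–Haddad theorem [1] (see [9, Theorem 2.1.5]), and it underlies the duality between uniform smoothness and uniform convexity [16, Section 3.5]. Our contribution is its use in place of total convexity in the analysis of (2).

The statement itself needs one correction. The proof of (C1) in [5] requires boundedness of the level sets
$$L(z,\beta)=\{x\in X:D(z,x)\le\beta\},$$
but the result it invokes concerns the sets $\{x:D(x,z)\le\beta\}$. In fact (C1) can fail, so the theorem cannot be proved literally as stated. Boundedness of $L(z,\beta)$ is one of the classical axioms for Bregman functions ([7], [13, Definition 4.2]), and several sufficient conditions for it are known ([2, Lemma 7.3]; see also [4, Proposition 2.5]). Our comments on [5] concern the manuscript dated January 18, 2005, and we make no claim about the hypotheses of the journal version.

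The results, all under Assumption 1, are as follows. Theorem 3.1 proves that (1) is solvable when (3) holds, and proves (C1)–(C4) when the relevant level set is bounded, without total convexity. It therefore contains the whole of [5, Theorem 5.5] in finite dimensions, for powers of the norm, and under the customary additional assumption that $f^{*\prime}$ is bounded on bounded sets. Theorem 3.2 uses exactly the hypotheses of [5]. It proves (C3) for all sequences (2) and (C1)–(C4) for all bounded ones, which covers every case in which the original conclusion is true. Subsection 3.3 treats the companion result [5, Theorem 5.8]. Section 4, on which the convergence proofs do not depend, shows that the level set condition is necessary and gives the counterexample.

## 2 Bregman Distances and Relative Projections

**2.1** We first check, by standard arguments, that (2) is well defined. The function $f$ is the supremum of its tangent affine functions, so it is weakly lower semicontinuous. For such a function the relations $\xi\in\partial f(x)$, $x\in\partial f^*(\xi)$ and $f(x)+f^*(\xi)=\langle\xi,x\rangle$ are equivalent. Thus $f'$ and $f^{*\prime}$ are mutually inverse bijections, and
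$$\alpha Ay=f'(y)-f'(Ty). \tag{4}$$
If $D(v,x)=0$, then $v$ minimizes $D(\cdot,x)$, whence $f'(v)=f'(x)$ and $v=x$. In particular, $f$ is strictly convex.

On a set $\{v:f(v)-\langle\xi,v\rangle\le c\}$, each $\eta\in X^*$ is bounded above by $c+f^*(\xi+\eta)$. By the uniform boundedness principle this set is bounded, and so it is weakly compact. Hence $f-\xi$ has a unique minimizer $p=P^f_\Omega(\xi)$ on $\Omega$. Differentiating at $p$ in the direction $v-p$ gives
$$\langle\xi-f'(p),p-v\rangle\ge0,\qquad\forall v\in\Omega. \tag{5}$$

**2.2** Conditions (3) and (5) have the same form, and the next lemma applies to both. For $h=0$ it is the familiar consequence of the three-point identity (see [3, Lemma 1], [6, Lemma 3.1], [5, Lemma 5.3]).

**Lemma.** *If $x,u,z\in X$ and $\langle f'(x)-f'(u),u-z\rangle\ge0$, then, for every $h\in X$,*
$$D(u+h,x)+\langle f'(x)-f'(u+h),h\rangle\le D(z,x)-D(z,u).$$

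**Proof:** The function $D(\cdot,x)-D(\cdot,u)$ is affine, with linear part $f'(u)-f'(x)$. Comparing its values at $z$ and at $u+h$ gives
$$D(z,x)-D(z,u)=D(u+h,x)-D(u+h,u)+\langle f'(x)-f'(u),u+h-z\rangle.$$
The last term is at least $\langle f'(x)-f'(u),h\rangle$ by hypothesis, and $D(u+h,u)\le\langle f'(u+h)-f'(u),h\rangle$ by convexity. $\square$

**2.3** The following known fact (cf. [2, Lemma 7.3]) shows that the level set condition is automatic in the usual applications.

**Proposition.** *If $f^{*\prime}$ is bounded on bounded sets, then every set $L(z,\beta)$ is bounded. This applies when $\dim X<\infty$ and when $f$ has the form $c\|\cdot\|^p$ with $c>0$, $p>1$.*

**Proof:** For $x\in L(z,\beta)$ and $h\in X$, the inequality $D(z+h,x)\ge0$ gives
$$\langle f'(x),h\rangle\le\beta+f(z+h)-f(z).$$
By the uniform boundedness principle $f'(L(z,\beta))$ is bounded. Hence so is its image $L(z,\beta)$ under $f^{*\prime}$. In finite dimensions, every differentiable convex function is continuously differentiable [15, Corollary 25.5.1], so $f^{*\prime}$ is bounded on bounded sets. For $f=c\|\cdot\|^p$ the same conclusion follows from $\|f'(x)\|=cp\|x\|^{p-1}$. $\square$

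## 3 Convergence of the Method

**3.1** We can now prove the convergence theorem. Total convexity is not among its hypotheses.

**Theorem.** *Suppose that Assumption 1 holds and that $A$ is inverse-monotone on $\Omega$ with constant $\alpha$ and pole $z$. Then $z$ solves (1). If $L(z,D(z,y^0))$ is bounded, then the sequence (2) satisfies (C1)–(C4).*

**Proof:** By (3) and (4), Lemma 2.2 applies to $(x,u)=(y,Ty)$ for every $y\in\Omega$. With $y=z$ and $h=0$ it gives $D(Tz,z)\le-D(z,Tz)$. Hence $Tz=z$, that is, $Az=0$.

Put $u^k=Ty^k$ and $d_k=D(z,y^k)$. Since $y^{k+1}=P^f_\Omega(f'(u^k))$, inequality (5) shows that the lemma also applies to $(x,u)=(u^k,y^{k+1})$. Taking $h=0$ for both pairs, we get
$$0\le d_{k+1}\le D(z,u^k)\le d_k. \tag{6}$$
Thus $d_k-d_{k+1}\to0$, and all the points $y^k$, $u^k$ belong to $L(z,d_0)$. For the pair $(y^k,u^k)$ and arbitrary $h$, the lemma, (4) and (6) give
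$$\alpha\langle Ay^k,h\rangle\le d_k-d_{k+1}+\langle f'(u^k+h)-f'(u^k),h\rangle.$$
Taking the supremum over $\|h\|\le t$, we obtain, for every $t>0$,
$$\alpha\|Ay^k\|\le\frac{d_k-d_{k+1}}{t}+\sup_{\|h\|\le t}\|f'(u^k+h)-f'(u^k)\|. \tag{7}$$

Now suppose that $L(z,d_0)$ is bounded. Then (C1) holds by reflexivity. By Assumption 1, the last term of (7) tends to zero with $t$, uniformly in $k$. Letting first $k\to\infty$ and then $t\to0$ proves (C2).

If a subsequence converges weakly to $w$, then $w\in\Omega$, because $\Omega$ is weakly closed. Under the continuity hypothesis of (C3), property (C2) gives $Aw=0$. Finally, a bounded sequence in a reflexive space which has only one weak accumulation point converges weakly to it. This gives (C4). $\square$

**3.2** The estimate (7) requires no hypothesis on level sets. It therefore also yields the result under the unmodified hypotheses of [5]. Total convexity serves only to bound the points $u^k$.

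**Theorem.** *Suppose that Assumption 1 holds, that $f$ is totally convex on bounded sets, and that $A$ is inverse-monotone on $\Omega$ with constant $\alpha$. Then $\|Ay^k\|\to0$ along each bounded subsequence of (2). Consequently, every sequence (2) satisfies (C3), and every bounded sequence (2) satisfies (C1)–(C4).*

**Proof:** Let $E=\{y^k:k\in J\}$ be bounded, with $J$ infinite. If $k\in J$ and $r=\|u^k-y^k\|\ge t>0$, then convexity of $D(\cdot,y^k)$, Lemma 2.2 with $h=0$, and (6) give
$$\frac rt\,\nu(E,t)\le\frac rt\,D\Big(y^k+\frac tr(u^k-y^k),\,y^k\Big)\le D(u^k,y^k)\le d_k-d_{k+1}. \tag{8}$$
With $t=1$, this shows that $\{u^k:k\in J\}$ is bounded. As before, (7) yields $\|Ay^k\|\to0$ along $J$. Weakly convergent subsequences are bounded, so the last paragraph of the preceding proof applies. $\square$

**3.3** The companion statement [5, Theorem 5.8] replaces both (3) and the weak continuity of $A$ by the solvability of (1) and the condition
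$$D(Tx,Ty)\le D(x,y),\qquad\forall x,y\in\Omega. \tag{9}$$
This is not sufficient. For $X=\Omega=\mathbb R$, $f(x)=x^2/2$, $Ax=2x$ and $\alpha=1$, one has $Tx=-x$. Condition (9) holds, but neither accumulation point of $y^k=(-1)^k$ is a zero of $A$. The proof in [5] uses (3) implicitly. If (3) is retained, the conclusions follow for bounded sequences by Opial's argument [10], as adapted in [5, Lemma 5.7].

**Proposition.** *Under the hypotheses of Theorem 3.2, suppose that (9) holds and that the sequence (2) is bounded. Then its weak accumulation points solve (1). It converges weakly if the solution is unique, and it converges if $\dim X<\infty$.*

**Proof:** By (8), $\|u^k-y^k\|\to0$. Let $y^k\to w$ weakly along $J$. Since $f'$ is uniformly continuous on balls, it is bounded on them, so $D(\cdot,Tw)$ is Lipschitz on bounded sets. By (9),
$$D(y^k,Tw)-D(y^k,w)\le D(y^k,Tw)-D(u^k,Tw)\to0.$$
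The left side is a continuous affine function of $y^k$, and it tends to $D(w,Tw)$ along $J$. Hence $Tw=w$ and $Aw=0$. This proves the first two assertions.

Lemma 2.2, (5) and (9) now give $D(w,y^{k+1})\le D(w,u^k)\le D(w,y^k)$. If $\dim X<\infty$, then $D(w,y^k)\to0$ along $J$, and hence along the whole sequence. Every accumulation point $w'$ therefore has $D(w,w')=0$, that is, $w'=w$. $\square$

## 4 Unbounded Sequences of Iterates

**4.1** It remains to show that a boundedness hypothesis cannot be avoided. Fix $z\in X$ and, for $\xi\in X^*$, put
$$x(\xi)=f^{*\prime}(f'(z)+\xi),$$
$$g(\xi)=D(z,x(\xi))=f(z)+f^*(f'(z)+\xi)-\langle f'(z)+\xi,z\rangle.$$
The function $g$ is convex and Gâteaux differentiable, with $g'(\xi)=x(\xi)-z$. It vanishes at $0$ and is positive elsewhere.

Call a finite or infinite sequence $\{\xi^k\}$ in $X^*$ a *chain* if its consecutive terms satisfy
$$g(\xi^k)>g(\xi^{k+1})>0,\qquad\langle\xi^k-\xi^{k+1},g'(\xi^{k+1})\rangle\ge0.$$

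**Lemma.** *(i) If $\{\xi^k\}_{k\ge0}$ is an infinite chain and $\alpha>0$, then $y^k=x(\xi^k)$ is a sequence (2) for some operator $A$ which is inverse-monotone on $\Omega=X$ with constant $\alpha$ and pole $z$.*

*(ii) If $\xi,\eta$ belong to a two-dimensional subspace $V\subseteq X^*$ and $g(\xi)>g(\eta)>0$, then some finite chain in $V$ leads from $\xi$ to $\eta$.*

**Proof:** (i) The points $y^k$ are distinct. Define $Ty^k=y^{k+1}$, put $Ty=z$ for all other $y$, and define $A$ by (4). At $y=y^k$, condition (3) is the second inequality in the definition of a chain. At all other points it is trivial. Since $P^f_X=f^{*\prime}$, the iteration (2) reads $y^{k+1}=Ty^k$.

(ii) For $v\ne0$, the convex function $r\mapsto g(rv)$ vanishes at $0$ and is positive for $r>0$. It therefore has positive derivative on $(0,\infty)$ and tends to infinity. Choose a $C^1$ path $v:[0,1]\to V\setminus\{0\}$ from $\xi$ to $\eta$. Let $\gamma(t)$ be the unique positive multiple of $v(t)$ with
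$$g(\gamma(t))=(1-t)g(\xi)+tg(\eta).$$
The restriction of $g$ to $V$ is $C^1$ by the finite-dimensional fact recalled in Subsection 2.3. By the implicit function theorem, $\gamma$ is a $C^1$ path from $\xi$ to $\eta$.

The continuous function $(s,t)\mapsto\langle\gamma'(s),g'(\gamma(t))\rangle$ equals $g(\eta)-g(\xi)<0$ when $s=t$. Hence, for some integer $N$, it is negative whenever $|s-t|\le1/N$. Fixing $t=(k+1)/N$ and integrating over $s\in[k/N,(k+1)/N]$ shows that the points $\gamma(k/N)$, $0\le k\le N$, form a chain. $\square$

**4.2** The next result shows that Theorem 3.1 covers every function $f$ for which [5, Theorem 5.5] is valid.

**Theorem.** *Suppose that Assumption 1 holds, and let $z\in X$ and $\alpha>0$. The following conditions are equivalent:*

*(i) The set $L(z,\beta)$ is bounded for every $\beta\ge0$.*

*(ii) For every closed convex set $\Omega$ containing $z$ and every operator which is inverse-monotone on $\Omega$ with constant $\alpha$ and pole $z$, all sequences (2) satisfy (C1)–(C4).*

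**Proof:** Theorem 3.1 shows that (i) implies (ii). Suppose that $L(z,\beta)$ is unbounded. Then $\dim X=\infty$ by Proposition 2.3. For each $n\ge1$ there are $\zeta^n\in X^*$ and a unit vector $\sigma^n\in X^*$ with
$$g(\zeta^n)\le\beta,\qquad\langle\sigma^n,g'(\zeta^n)\rangle>n.$$
By convexity, $s\mapsto g(\zeta^n+s\sigma^n)$ has derivative greater than $n$ on $[0,\infty)$. Thus this ray contains a point $\eta^n$ with $g(\eta^n)=\beta+1/n$ and $\|x(\eta^n)-z\|=\|g'(\eta^n)\|>n$.

By Lemma 4.1(ii), a finite chain leads from each $\eta^n$ to $\eta^{n+1}$. Concatenating these chains and applying Lemma 4.1(i), we obtain an unbounded sequence (2). Hence (ii) fails. $\square$

**4.3** Finally, the level set condition does not follow from the hypotheses of [5]. Under those hypotheses the iterates may even have no weak accumulation point.

**Proposition.** *On $X=\ell^2$, the function*
$$f(x)=\sqrt{1+\|x\|^2}+\sum_{n=1}^\infty\frac{x_n^2}{2n}$$
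*satisfies Assumption 1 and is totally convex on bounded sets. For each $\alpha>0$ there is an operator, inverse-monotone on $X$ with constant $\alpha$ and pole $0$, for which some sequence (2) has $\|y^k\|\to\infty$.*

**Proof:** Direct differentiation gives
$$(1+\|x\|^2)^{-3/2}\|h\|^2\le f''(x)(h,h)\le2\|h\|^2.$$
Thus $f'$ is Lipschitz and, by Taylor's formula, $f$ is strictly convex and totally convex on bounded sets.

Given $\xi\in\ell^2$, choose $N$ with $\sum_{n>N}\xi_n^2\le1/4$. Then
$$f(x)-\langle\xi,x\rangle\ge\frac12\|x\|-\frac12\sum_{n\le N}n\xi_n^2.$$
So $f-\xi$ has exactly one minimizer, which means that $f^*(\xi)$ is finite and $\partial f^*(\xi)$ is a singleton. A finite lower semicontinuous convex function on a Banach space is continuous, and it is Gâteaux differentiable wherever its subdifferential is a singleton (see [11]). Hence Assumption 1 holds.

Take $z=0$, so that $f'(z)=0$, and note that
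$$f'(x)_n=\Big(\frac1{\sqrt{1+\|x\|^2}}+\frac1n\Big)x_n,\qquad D(0,x)=1-\frac1{\sqrt{1+\|x\|^2}}+\sum_{n=1}^\infty\frac{x_n^2}{2n}.$$
The first formula shows that $\xi$ and $x(\xi)$ have the same support.

Let $\eta^n$ be the positive multiple of the $n$-th basis vector $e_n$ for which $g(\eta^n)=2+1/n$. Join $\eta^n$ to $\eta^{n+1}$ by a finite chain in $\operatorname{span}\{e_n,e_{n+1}\}$. For each term $\xi$ of this chain, $y=x(\xi)$ lies in the same plane, and therefore
$$2<D(0,y)<1+\frac{\|y\|^2}{2n}.$$
Hence $\|y\|^2>2n$. Concatenating the chains and applying Lemma 4.1(i) completes the proof. $\square$
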